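\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hIV}{\widehat{IV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\cReg}{\mathit{cReg}}
\newcommand{\n}{\noindent}
\newcommand{\vp}{\vspace{0.3cm}}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Optimum thresholding with unknown volatility and the exact cost of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the integrated variance of a semimartingale with jumps, observed with step $h$. Figueroa-L\'opez and Mancini found the threshold that minimizes the mean square error (MSE) of the truncated realized variance. It depends on the unknown volatility. We determine what can be achieved from the data alone, and among all estimators.

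We first show that, for finite activity jumps, their optimum is a superefficiency effect: its gain turns into a loss three times as large when the threshold is estimated by iteration. We then measure an estimator by its excess MSE over an oracle that knows the jump times. If the L\'evy density is bounded by $\Lambda$, in units of volatility, the minimax excess is asymptotic to $\frac25\Lambda\,(3h\log\frac1h)^{5/2}$. It is attained, under stochastic volatility with leverage, by a data-driven version of the threshold $\sqrt{3\sigma_t^2h\log(1/h)}$. The same estimator attains the minimax order $(h\log\frac1h)^{2-Y}$ of the excess for infinite activity jumps of any index $Y<1$. Under the conditional MSE the factor $2$ replaces $3$, and is optimal simultaneously for all finite configurations of small jumps.
\end{abstract}

\section{Introduction}

The variance of an asset price has a Brownian component and a jump component, which are hedged and forecast in different ways. The standard tool for separating them is the Truncated Realized Variance (TRV) of Mancini \cite{Man09}. In the model
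\begin{equation}\label{Mod}
dX_t=\sigma_t\,dW_t+dJ_t,\qquad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion, $J$ is a pure jump process and $X$ is observed at the times $t_i=ih$, $h=1/n$, it estimates $IV:=\int_0^1\sigma_t^2dt$ by
\[
TRV(u):=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le u\}},\qquad \Delta_iX:=X_{t_i}-X_{t_{i-1}}.
\]
If the jump activity index is below one, a wide range of thresholds $u$ gives the same efficient central limit theorem \cite{Jac08}. First order theory thus cannot choose among them, although the choice matters in finite samples.

Two principled choices have been proposed for finite activity (FA) jumps. Figueroa-L\'opez and Nisen (in \cite{FigNis13}) minimize the expected number of misclassified increments and obtain $u^2\sim3\sigma^2h\log(1/h)$. As noted in \cite{FigLiNis20} (Remark 2.4 therein), this criterion gives no guarantee about the error in estimating $IV$. Figueroa-L\'opez and Mancini (in \cite{FigMan19}) minimize the mean square error (MSE) of TRV, or its conditional version (cMSE), and obtain $u^2\sim2\sigma^2h\log(1/h)$. For symmetric $Y$-stable jumps, their MSE criterion gives the factor $2-Y$ in place of $2$.

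These expansions take $\sigma$ constant, and the resulting thresholds contain the quantity to be estimated. In practice they are computed by iteration. Boniece, Figueroa-L\'opez and Han (in \cite{BonFigHan23}) prove central limit theorems for iterations of this type. They also conjecture (Remark 3.7 therein) that the local threshold $\sqrt{2\sigma_t^2h\log(1/h)}$ is MSE-optimal under FA jumps. To our knowledge it has not been determined which threshold is best \emph{when it must be computed from the data}, nor whether some other estimator does better than the best threshold. These are the questions we answer.

It turns out that estimating $\sigma$ changes the solution. The optimal threshold of \cite{FigMan19} brings the error below the Cram\'er--Rao bound $2\sigma^4h$ by $\sigma^4h^2\log^2(1/h)$. No estimator can do this on an interval of values of $\sigma$. The iterated version of the same threshold \emph{exceeds} the bound by $3\sigma^4h^2\log^2(1/h)$.

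We therefore minimize over all estimators the \emph{regret}, that is, the excess of the MSE over that of an oracle which knows the jump times. Suppose that, in units of volatility, the L\'evy density is at most $\Lambda|x|^{-1-Y}$. Negative values of $Y$ correspond to FA jumps, and the Merton and Kou models have $Y=-1$. Our main result is that, for $-1\le Y<0$,
\begin{equation}\label{Main}
\text{minimax regret}\ \sim\ \frac{2\Lambda}{4-Y}\Big((2-Y)\,h\log\frac1h\Big)^{2-Y/2}.
\end{equation}
The bound is attained, under stochastic volatility and leverage, by truncating at an estimate of $\sqrt{(2-Y)\sigma_t^2h\log(1/h)}$. So thresholding is optimal among all procedures, and for the usual FA models the right factor is $3$. The maximal regret of the iterated optimum of \cite{FigMan19} is larger by a factor of order at least $(h\log(1/h))^{-1/2}$.

We also prove optimality at each fixed regular jump law, among estimators with the same bias. For infinite activity (IA) jumps with $0\le Y<1$ we find the minimax order of the regret, and one estimator attains it for all $Y$. Under the cMSE criterion, where the jumps may have any size relative to the threshold, we find the exact trade-off available to an arbitrary estimator. There the factor $2$ is the optimal one.

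The lower bounds that we know of for this problem are of first order. A\"it-Sahalia \cite{Ait04} and A\"it-Sahalia and Jacod \cite{AitJac07} show that L\'evy jumps leave the limiting Fisher information for $\sigma$ unchanged, and (\ref{Main}) quantifies what the undetected jumps do cost. Jacod and Reiss \cite{JacRei14} show that for $Y>1$ the rate of convergence itself deteriorates (see \cite{Liu26} for a recent improvement), unless the jumps have more structure \cite{JacTod14}. We do not consider that range.

The paper is organized as follows. Section 2 studies the effect of estimating the threshold and defines the regret. Section 3 constructs the estimator and expands its error for a given jump path. Sections 4 and 5 contain the optimality results under the MSE and the cMSE. Section 6 concludes, and all proofs are in Section 7.

\section{THRESHOLDS WITH ESTIMATED VOLATILITY}

\n{\bf Notation.} We set
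\[
\ell:=\log\frac1h,\quad I_i:=\,]t_{i-1},t_i],\quad x_i:=\int_{I_i}\sigma_t\,dW_t,\quad m_i:=\Delta_iJ,\quad \sigma_i:=\sigma_{t_{i-1}}.
\]
The standard normal density and tail function are $\phi$ and $\bar\Phi$. An \emph{estimator} is any measurable function $T$ of $(\Delta_1X,\dots,\Delta_nX)$, and
\[
MSE(T):=E[(T-IV)^2],\qquad cMSE(T):=E[(T-IV)^2\,|\,J].
\]
Since we allow for leverage, we do not condition on $\sigma$. Throughout, $J$ is independent of $(W,\sigma)$. The constant $C$ may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$.

\vp
Let $\sigma$ be constant. The threshold $v\sigma\sqrt h$ discards on average $\mu_n:=2n\bar\Phi(v)$ of $n$ Brownian increments. In these terms, the asymptotic equation for the optimal threshold in Section 4.2 of \cite{FigMan19} reads $\mu_n\to1/2$. This is the classical criterion of Chauvenet for rejecting outliers \cite{Cha63}. Its feasible version is the limit $T_v$ of the nonincreasing sequence
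\[
s_0:=\sum_i(\Delta_iX)^2,\qquad s_{k+1}:=TRV\big(v\sqrt{s_kh}\big).
\]
The iterated estimators called $mc_2$ and $2mc$ in \cite{FigMan19} are of this form, with $\mu_n\to1/2$ and $\mu_n\sim(\pi\ell)^{-1/2}$ respectively.

\begin{thm}\label{ThSign}
Let $\sigma>0$ be constant and let $J$ be a fixed path with finitely many jumps, possibly none. Let $v=v_n$ satisfy $1/\ell\le\mu_n\le C$. Then
\begin{align}
cMSE\big(TRV(v\sigma\sqrt h)\big)&=2\sigma^4h+\big(\mu_n^2-\mu_n+o(\mu_n)\big)(2\sigma^2h\ell)^2,\label{Known}\\
cMSE(T_v)&=2\sigma^4h+\big(\mu_n^2+\mu_n+o(\mu_n)\big)(2\sigma^2h\ell)^2.\label{Iter}
\end{align}
Moreover, for $0<\sigma'<\sigma''$ there is a constant $C$ such that every estimator $T$ satisfies
\[
\sup_{\sigma'\le\sigma\le\sigma''}\sigma^{-4}cMSE(T)\ge2h-Ch^2.
\]
\end{thm}

At $\mu_n=1/2$ the two coefficients are $-1/4$ and $3/4$. The gain in (\ref{Known}) is unrelated to the jumps. Discarding an increment that is large relative to the true $\sigma$ pulls the estimate towards the true value. A threshold that scales with the data has no such effect.

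The last assertion, and most of our other lower bounds, follow from the next finite sample inequality. It reduces the cost of the jumps to the error in estimating their contribution to the sum of squares.

\begin{lemma}\label{LemInfo}
Let $Z$ be standard normal in $\R^n$ and let $\Theta$ be an independent random vector with $E|\Theta|^4<\infty$. Set $\xi:=Z+\Theta$ and $\mathcal H:=E[\Var(\langle\xi,\Theta\rangle\,|\,\xi)]$. Then every estimator $T$ satisfies
\[
\sup_{\sigma>0}E\Big[\Big(\frac{T(\sigma\sqrt h\,\xi)}{\sigma^2}-1\Big)^2\Big]\ \ge\ \frac2{n+2}+\frac{\mathcal H-E|\Theta|^2}{(n+2)^2}.
\]
If $\sigma$ is restricted to $[\sigma',\sigma'']$, the bound holds after subtracting $Ch^2$, where $C$ depends only on $\sigma'$ and $\sigma''$.
\end{lemma}

We now fix the benchmark. For $S\subset\{1,\dots,n\}$ let
\[
T_S:=\frac{n}{n-|S|+2}\sum_{i\notin S}x_i^2 .
\]
For FA jumps we take $S=\{i:m_i\ne0\}$, so that $T_S$ can be computed by an oracle which knows the jump times. If $\sigma$ is constant, then
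\begin{equation}\label{Oracle}
cMSE(T_S)=\frac{2\sigma^4}{n-|S|+2}.
\end{equation}
By Lemma \ref{LemInfo} with $\Theta=0$, this is exactly minimax, for the relative error, among the estimators based on the increments without jumps. For classes containing IA jumps we take $S=\emptyset$, so that the oracle observes $X-J$. The \emph{regret} and the \emph{conditional regret} of an estimator are
\[
\Reg(T):=MSE(T)-MSE(T_S),\qquad \cReg(T):=cMSE(T)-cMSE(T_S).
\]

\section{A NEW ESTIMATOR}

Let $D$ denote the Malliavin derivative with respect to $W$ (see \cite{Nua06}). We fix $K\ge1$ and $\alpha\in\,]0,1]$ and assume the following.

\begin{quote}
{\bf A1}. The process $\sigma$ is continuous and adapted to the filtration generated by $W$ and by a $\sigma$-field independent of $W$, and $1/K\le\sigma_t\le K$. Each $\sigma_t$ is twice Malliavin differentiable and, for all $p\ge2$ and all $r,s,t$,
\[
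\|\sigma_t-\sigma_s\|_p\le e^{Kp}|t-s|^\alpha,\qquad \|D_s\sigma_t\|_p+\|D_rD_s\sigma_t\|_p\le e^{Kp}.
\]
\end{quote}

\n Without leverage the derivatives vanish. More generally, {\bf A1} holds for $\sigma_t=g(t,V_t,B_t)$, where $g$ is smooth, bounded and bounded away from zero, with bounded derivatives. Here $V$ is a diffusion, possibly correlated with $W$, whose coefficients have bounded continuous first and second derivatives, and $B$ is an independent fractional Brownian motion with any Hurst index.

Given $\kappa\ge2$, we set
\[
\ep:=\sqrt{\kappa h\ell},\qquad \eta:=\ell^{-1/4},
\]
and construct the estimator in three steps.
\begin{enumerate}
\item Divide $\{1,\dots,n\}$ into blocks of consecutive indices, with lengths between $n^{3/4}$ and $2n^{3/4}$. For $i$ in a block $b$, let $\hat\sigma_i$ be the positive solution $s$ of
\begin{equation}\label{Pilot}
\frac1{|b|}\sum_{j\in b}\sqrt{1+\frac{(\Delta_jX)^2}{s^2h}}=c_0:=\int\sqrt{1+z^2}\,\phi(z)\,dz .
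\end{equation}
\item Fix a smooth nonincreasing function $\psi$, equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$, and let
\[
w_i:=\psi\Big(\frac1\eta\Big(\frac{|\Delta_iX|}{\hat\sigma_i\ep}-1\Big)\Big).
\]
If all the increments of the block vanish, set $\hat\sigma_i=0$ and $w_i=1$.
\item Set
\[
\hIV_\kappa:=\frac{n}{\sum_iw_i+2}\,\sum_{i=1}^nw_i\,(\Delta_iX)^2 .
\]
\end{enumerate}
An increment is kept below $(1+\eta)\hat\sigma_i\ep$ and discarded above $(1+2\eta)\hat\sigma_i\ep$. The threshold is thus asymptotic to $\sqrt{\kappa\sigma_t^2h\log(1/h)}$. Smooth cut-offs have been used before, for instance in \cite{AmoGlo20}. The estimator uses no information on the model, and replacing $X$ by $cX$ multiplies it by $c^2$.

The next result shows that, for a given jump path, the regret is governed by the sum of the squared jumps hidden below the threshold. We define
\[
B(u):=\sum_im_i^2I_{\{|m_i|\le\sigma_iu\}},\qquad L:=\{i:|m_i|>4K\ep\},\qquad N:=\sum_{i\notin L}\frac{|m_i|}{\ep},\qquad d:=|S\triangle L|.
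\]

\begin{prop}\label{PropPath}
Assume {\bf A1} and let $\kappa\ge2$, $\delta\in\,]0,1/2[$. Let $m_1,\dots,m_n$ and $S$ be deterministic, with
\begin{equation}\label{Adm}
\sum_i|m_i|\le n^{1/8},\qquad \#\{i:|m_i|>\sqrt h\}\le\sqrt n,\qquad |S|\le\sqrt n .
\end{equation}
Then, for $n\ge n_0$,
\[
(1-\delta)E\big[B((1-\delta)\ep)^2\big]-C\mathcal E\ \le\ \cReg(\hIV_\kappa)\ \le\ (1+\delta)E\big[B((1+\delta)\ep)^2\big]+C\mathcal E,
\]
where
\[
\mathcal E:=(1+|S|)\big(\eta\ep^4N+h^2d+h^{1+\kappa/2}\big)+\eta\ep^4N^2+h^2d^2 .
\]
Further, $E|\hIV_\kappa-T_S|\le C(\ep^2N+hd+h^{\kappa/2})$. The constants $n_0$ and $C$ depend only on $K,\alpha,\kappa,\psi,\delta$.
\end{prop}

The difficulty is that the error of $T_S$, of order $\sqrt h$, is much larger than $\hIV_\kappa-T_S$. One has to show that the two are almost uncorrelated, even though the thresholds are estimated and the volatility depends on $W$.

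\section{MEAN SQUARE ERROR}

We fix $\Lambda>0$ and $Y\in[-1,1[$, and consider the following jump processes.

\begin{quote}
{\bf A2}. $J_t=\sum_{s\le t}\Delta J_s$ is a L\'evy process whose L\'evy measure satisfies $\nu(dx)\le\Lambda|x|^{-1-Y}e^{-|x|/K}dx$.
\end{quote}

\n This covers the Merton and Kou models ($Y=-1$), the Variance Gamma model ($Y=0$) and the tempered stable processes of finite variation. The level of the volatility is unknown. We therefore let $\mathcal P_Y$ be the class of the models $X=cX^0$, where $c>0$ is arbitrary and $X^0$ satisfies {\bf A1}, {\bf A2} and the normalization $E\int_0^1(\sigma^0_t)^{4-Y}dt=1$. For constant volatility we have $c=\sigma$. The \emph{minimax regret} is
\[
\mathcal R_n(Y):=\inf_T\ \sup_{\mathcal P_Y}\ c^{-4}\Reg(T),
\]
where the infimum is over all estimators.

\subsection{Finite activity jumps}

Our main result is the following.

\begin{thm}\label{ThFA}
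Let $-1\le Y<0$. Then, as $h\to0$,
\[
\mathcal R_n(Y)\ \sim\ \sup_{\mathcal P_Y}c^{-4}\Reg(\hIV_{2-Y})\ \sim\ \frac{2\Lambda}{4-Y}\Big((2-Y)\,h\log\frac1h\Big)^{2-Y/2}.
\]
The lower bound already holds on the models with constant volatility. Further, for every $\kappa\ge2-Y$ and uniformly on $\mathcal P_Y$, with $\nu$ the L\'evy measure of $J$,
\begin{equation}\label{RegFA}
\Reg(\hIV_\kappa)=E\int_0^1\!\int_{|x|\le\sigma_t\ep}x^4\,\nu(dx)\,dt+o(c^4\ep^{4-Y}).
\end{equation}
\end{thm}

For instance, take $Y=-1$ and jumps with intensity $\lambda$ and density $f$, with $C(f):=f(0^+)+f(0^-)>0$. Then (\ref{RegFA}) gives
\begin{equation}\label{Merton}
\Reg(\hIV_3)\sim\frac{\lambda\,C(f)}5\Big(3h\log\frac1h\Big)^{5/2}E\int_0^1\sigma_t^5\,dt .
\end{equation}

\begin{rem}\label{RemUnique}
Uniqueness of the optimal factor. By (\ref{RegFA}), taking $\kappa>2-Y$ multiplies the maximal regret by $(\kappa/(2-Y))^{2-Y/2}$. Taking $2\le\kappa<2-Y$ loses a power of $h$: we show in the Appendix that the regret is then at least $h^{1+\kappa/2+o(1)}$, already for $X=W$.
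\end{rem}

\begin{rem}
Comparison with \cite{FigMan19} and \cite{FigNis13}. The factor $2-Y$ was found in \cite{FigMan19} for stable jumps, where $Y>0$, and FA jumps appear there as the case $Y=0$. For data-driven thresholds the formula continues to negative values of $Y$. At $Y=-1$ it gives the threshold of \cite{FigNis13}, which is thus also optimal for estimating $IV$. As for the conjecture in \cite{BonFigHan23}, its feasible counterpart holds with the factor $3$ in place of $2$.
\end{rem}

\subsection{A fixed jump law}

The least favorable jump laws in Theorem \ref{ThFA} depend on $n$. We now show that (\ref{Merton}) cannot be improved at a fixed law either, even by an estimator that knows this law. As usual in higher order efficiency theory, we compare estimators with the same bias, because shrinking towards a given value of $\sigma$ always lowers the MSE near that value.

\begin{thm}\label{ThFixed}
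Let $\sigma\in[\sigma',\sigma'']$ be constant, with $0<\sigma'<\sigma''$. Let $J$ be compound Poisson with intensity $\lambda>0$ and absolutely continuous jump density $f$, such that $f(0)>0$, $\int f'^2/f<\infty$ and $f(x)\le Ce^{-|x|/C}$. If the estimators $T_n$ satisfy
\begin{equation}\label{Bias}
E[T_n-T_S]=o(h^{3/2}\ell^{5/2})\quad\text{uniformly in }\sigma,
\end{equation}
then
\[
\liminf_{n\to\infty}\ \sup_{\sigma'\le\sigma\le\sigma''}\frac{\Reg(T_n)}{\frac25\lambda f(0)(3\sigma^2h\ell)^{5/2}}\ge1 .
\]
The estimator $\hIV_3$ satisfies (\ref{Bias}), and for it the ratio tends to $1$ uniformly.
\end{thm}

\subsection{Infinite activity jumps}

For $Y\ge0$ we use the oracle $T_\emptyset$, so the regret is the whole cost of the jumps. Hidden jumps are no longer rare, and for $Y>0$ their bias dominates their variance.

\begin{thm}\label{ThIA}
Let $0\le Y<1$. For every $\kappa\ge2$, as $h\to0$,
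\[
\mathcal R_n(Y)\ \asymp\ \sup_{\mathcal P_Y}c^{-4}\Reg(\hIV_\kappa)\ \asymp\ \Big(h\log\frac1h\Big)^{2-Y}.
\]
\end{thm}

By Theorems \ref{ThFA} and \ref{ThIA}, the single estimator $\hIV_3$ has regret of minimax order for every $Y\in[-1,1[$, with the optimal constant at $Y=-1$.

\section{CONDITIONAL MEAN SQUARE ERROR}

The factor $3$ arises because a jump drawn from a bounded density is unlikely to fall below the threshold. The conditional criterion does not average over the jump sizes. Its interesting case is that of jumps comparable with the modulus of continuity $\sqrt{2\sigma^2h\ell}$.

Let $a=(a_1,\dots,a_k)$, $k\ge0$, have entries with $|a_j|\notin\{0,1\}$. We denote by $a^+$ the vector of the entries with $|a_j|>1$, and we set
\[
b(a):=\sum_ja_j^2I_{\{|a_j|<1\}}.
\]
For constant volatility and a sequence of estimators $T=(T_n)$, let
\[
r_T(a):=\limsup_{n\to\infty}\ \sup_{\sigma>0}\ \max\ \frac{\cReg(T_n)}{(2\sigma^2h\ell)^2},
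\]
where the maximum is over all the ways to place jumps of sizes $a_j\sqrt{2\sigma^2h\ell}$ in distinct intervals $I_i$.

\begin{thm}\label{ThCond}
For every $T$ and every $a$ we have $r_T(a)\ge0$ and
\begin{equation}\label{Trade}
\sqrt{r_T(a)}+\sqrt{r_T(a^+)}\ \ge\ b(a).
\end{equation}
For $T=\hIV_2$ we have $r_T(a)=b(a)^2$, so that equality holds in (\ref{Trade}) for all $a$ at once.

Further, assume {\bf A1} and let $J$ have jumps $a_j\sqrt{2h\ell}$ at fixed distinct times $\tau_j\in\,]0,1]$, with $P(\sigma_{\tau_j}=|a_j|)=0$. Then
\[
\frac{\cReg(\hIV_2)}{(2h\ell)^2}\ \to\ E\Big[\Big(\sum_ja_j^2I_{\{|a_j|<\sigma_{\tau_j}\}}\Big)^2\Big].
\]
\end{thm}

Consider the estimators that match the oracle, at this order, whenever all the jumps exceed the modulus of continuity. By (\ref{Trade}), $\hIV_2$ is the best of them for \emph{every} configuration $a$.

\begin{rem}
Our results are asymptotic and do not conflict with the simulations of \cite{FigMan19}, which favor Chauvenet's threshold. There the jumps have standard deviation $3\sqrt h$, and several of them per path go undetected, as in the present section. Inequality (\ref{Trade}) allows an estimator to gain in that situation, provided it loses when no jump is hidden.
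\end{rem}

\section{Conclusions}

The threshold that is optimal for a known volatility is no longer optimal once the volatility is estimated. For FA jumps we have found the smallest excess MSE over an oracle that any estimator can guarantee, and a local data-driven threshold that attains it under stochastic volatility and leverage. For bounded jump densities this threshold is $\sqrt{3\sigma_t^2h\log(1/h)}$, while under the conditional criterion it is $\sqrt{2\sigma_t^2h\log(1/h)}$. For IA jumps of finite variation we have found the order of the minimax regret, but not its constant. Our assumptions exclude a drift, jumps that depend on the volatility, and rough volatility correlated with $W$.

\section{Appendix: proofs}

We call a quantity \emph{negligible} if it is $O(n^{-q})$ for every $q$, and an event negligible if its probability is. In the proofs of Theorem \ref{ThSign} and of the upper bounds, all the variables have moments growing at most polynomially in $n$. Negligible events therefore contribute negligibly to their expectations.

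\vp\n{\bf Proof of Lemma \ref{LemInfo}.}
We combine the van Trees argument \cite{GilLev95} with the missing information identity \cite{Lou82}. Let $\vartheta=\log\sigma^2$, and let $p_\vartheta$ be the density of $\sigma\sqrt h\,\xi$. The density $p$ of $\xi$ is smooth and positive, and $-\nabla p(\xi)/p(\xi)=E[Z|\xi]$. The score for $\vartheta$ is therefore $\frac12E[\langle\xi,Z\rangle-n\,|\,\xi]$.

The variable $\langle\xi,Z\rangle-n=|Z|^2-n+\langle\Theta,Z\rangle$ is centered, with variance $2n+E|\Theta|^2$. Since $\langle\xi,Z\rangle=|\xi|^2-\langle\xi,\Theta\rangle$, its expected conditional variance given $\xi$ is $\mathcal H$. Hence the Fisher information $\mathcal I$ satisfies
\[
4\mathcal I=2n+E|\Theta|^2-\mathcal H .
\]
Let $\varrho$ be a compactly supported $C^1$ density with $i(\varrho):=\int\varrho'^2/\varrho<\infty$. We may assume that $T$ has bounded risk on its support. Integration by parts in $\vartheta$ gives
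\[
\iint\big(T(y)-e^\vartheta\big)\,\partial_\vartheta\big[e^{-\vartheta}\varrho(\vartheta)p_\vartheta(y)\big]\,d\vartheta\,dy=1 .
\]
The left side is the expectation, under the prior $\varrho$, of the product of $Te^{-\vartheta}-1$ and $\partial_\vartheta\log p_\vartheta+\varrho'/\varrho-1$. The three terms of the second factor are orthogonal. By the Cauchy--Schwarz inequality and the convexity of $1/x$, the average risk is at least
\[
\frac1{\mathcal I+i(\varrho)+1}\ \ge\ \frac2{n+2}+\frac{\mathcal H-E|\Theta|^2-4i(\varrho)}{(n+2)^2}.
\]
A fixed $\varrho$ gives the second assertion. Dilating $\varrho$ makes $i(\varrho)\to0$ and gives the first.\qed

\vp\n{\bf Proof of Theorem \ref{ThSign}.}
The last assertion is Lemma \ref{LemInfo} with $\Theta=0$, applied to $y\mapsto T(y+m)$.

For the expansions we take $\sigma=1$. Let $\sqrt hZ_1,\dots,\sqrt hZ_{n'}$ be the $n'=n-O(1)$ increments without jumps. Outside a negligible event, $s_0\le n^{1/4}$ and the other increments are bounded away from zero. All the thresholds involved then discard those increments, so we may compute both estimators from $Z_1,\dots,Z_{n'}$ alone. We have $v^2\sim2\ell$, and Mills' ratio gives
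\begin{equation}\label{Mills}
nE\big[Z_1^{2j}I_{\{|Z_1|>u\}}\big]\sim\mu_nv^{2j},\qquad j=1,2,\quad\text{uniformly for }|u^2/v^2-1|\le n^{-1/4}.
\end{equation}
Thus $Z_1^2I_{\{|Z_1|\le v\}}$ has mean $1-h\mu_nv^2(1+o(1))$ and variance $2-h\mu_nv^4(1+o(1))$. Adding the variance and the squared bias of TRV gives (\ref{Known}), because $h^2=o(\mu_nh^2\ell^2)$.

Now write $T_v=h(R-Q)$, where $R=\sum Z_i^2$ and $Q$ is the sum of the discarded $Z_i^2$. The ratio $Q/R$ is invariant under scaling of $Z$, so it is independent of $R$. (Independence arguments of this kind are classical in outlier rejection, cf.\ \cite{Ans60}.) Therefore
\begin{align*}
E[(T_v-1)^2]&=E[(hR-1)^2]-2E[hR(hR-1)]\frac{E[Q]}{n'}+h^2E[Q^2]\\
&=2h+O\big(h^2(1+E[Q])\big)+h^2E[Q^2].
\end{align*}
Let $s_\pm=1\pm n^{-1/4}$. Outside a negligible event we have $hR\le s_+$ and, by Hoeffding's inequality, $TRV(v\sqrt{s_-h})\ge s_-$. The iterated map is nondecreasing, so $s_-\le T_v\le s_+$. Hence $Q$ lies between the two sums $\sum Z_i^2I_{\{Z_i^2>v^2s_\pm\}}$. By (\ref{Mills}), $E[Q]\sim\mu_nv^2$ and $E[Q^2]\sim(\mu_n+\mu_n^2)v^4$, which proves (\ref{Iter}).\qed

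\vp
For Proposition \ref{PropPath} we need two lemmas, both under its assumptions. For $y\in\R^k\setminus\{0\}$ let $\mathsf n(y)$ be the solution $s>0$ of $k^{-1}\sum_j\chi(y_j/s)=c_0$, where $\chi(z)=\sqrt{1+z^2}$, and let $\mathsf n(0)=0$. By (\ref{Pilot}), $\hat\sigma_i=\mathsf n((\Delta_jX/\sqrt h)_{j\in b})$.

\begin{lemma}\label{LemPilot}
(i) The function $\mathsf n$ is a norm, with $\mathsf n(y)\le Ck^{-1}\sum|y_j|$. For $y\ne0$ it is smooth, and
\[
|\partial_j\mathsf n|\le\frac Ck,\qquad |\partial_{jl}\mathsf n|\le\frac C{\mathsf n}\Big(\frac{\delta_{jl}}k+\frac1{k^2}\Big).
\]
(ii) Let $\Omega_n$ be the event on which $|\hat\sigma_i/\sigma_i-1|\le\eta/10$ and $|\sigma_t/\sigma_i-1|\le\eta/10$ for all $i$ and all $t\in I_i$. Then $\Omega_n^c$ is negligible.
\end{lemma}

\n{\bf Proof.} (i) The function $\mathsf n$ is the gauge of the bounded symmetric convex set $\{k^{-1}\sum\chi(y_j)\le c_0\}$. The first bound follows from $\chi(z)\le1+|z|$. Let $z_j=y_j/\mathsf n(y)$. The implicit function theorem gives
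\[
\partial_j\mathsf n=\frac{\chi'(z_j)}{k\Sigma},\qquad \Sigma:=\frac1k\sum_lz_l\chi'(z_l)\ge c_0-1,
\]
where we used $z\chi'(z)\ge\chi(z)-1$. Next, $\partial_lz_j=(\delta_{jl}-z_j\partial_l\mathsf n)/\mathsf n$. The functions $\chi'$, $\chi''$ and $z\chi''$ are bounded, and $k^{-1}\sum|z_j|\le c_0$. So $|\partial_l[\chi'(z_j)]|\le C(\delta_{jl}+1/k)/\mathsf n$ and $|\partial_l\Sigma|\le C/(k\mathsf n)$, and the claim follows.

(ii) Let $\tau$ be the initial time of the block $b$, and let $Z=(\Delta_jW/\sqrt h)_{j\in b}$. By (i),
\[
|\hat\sigma_i-\sigma_\tau\mathsf n(Z)|\le\frac C{|b|\sqrt h}\sum_{j\in b}\big(|x_j-\sigma_\tau\Delta_jW|+|m_j|\big).
\]
By the Burkholder--Davis--Gundy (BDG) inequality, {\bf A1} and (\ref{Adm}), the right side is $O(n^{-\alpha/4}+n^{-1/8})$ in every $L^p$. By Kolmogorov's criterion, the oscillation of $\sigma$ over the block is $O(n^{-\alpha/8})$ in every $L^p$. Finally, if $|\mathsf n(Z)-1|>\eta^2$, then one of the two averages $|b|^{-1}\sum\chi(Z_j/(1\pm\eta^2))$ deviates from its mean by at least $\eta^2/C$. These deviations are $O(|b|^{-1/2})$ in every $L^p$. Markov's inequality and a union bound conclude the proof.\qed

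\vp
We write $U=O_*(a)$ if $\|U\|_p\le ae^{Cp}$ for all $p\ge2$. Let $F:\R^n\to\R$ be $C^2$, with $F$ and its first two derivatives of polynomial growth, and let $x=(x_1,\dots,x_n)$. We say that $F$ has \emph{size} $a$ if, for all $p\ge2$,
\[
\|F(x)\|_p+\sqrt h\sum_j\|\partial_jF(x)\|_p+h\sum_{j,l}\|\partial_{jl}F(x)\|_p\le a\,e^{Cp}.
\]
Both notions add under sums, and they multiply under products of boundedly many factors. By BDG, $x_i$ has size $\sqrt h$, $T_S$ has size $1$, and
\[
M:=\sum_ix_i^2-IV=2\int_0^1\Big(\int_{\underline t}^t\sigma_s\,dW_s\Big)\sigma_t\,dW_t=O_*(\sqrt h),
\]
where $\underline t:=t_{i-1}$ for $t\in I_i$. The next lemma gains a factor $\sqrt h$ over the Cauchy--Schwarz inequality.

\begin{lemma}\label{LemIBP}
If $F$ has size $a$, then $E[MF(x)]=E[\Xi]$ for a variable $\Xi=O_*(ha)$. This variable vanishes whenever the first and second derivatives of $F$ vanish at $x$.
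\end{lemma}

\n{\bf Proof.} We apply twice the duality formula $E[U\int u_t\,dW_t]=E\int u_tD_tU\,dt$ (\cite{Nua06}, Section 1.3). This gives $E[MF(x)]=E[\Xi]$ with
\[
\Xi:=2\int_0^1\!\int_{\underline t}^t\sigma_s\,D_s\big(\sigma_tD_t[F(x)]\big)\,ds\,dt .
\]
By the chain rule,
\[
D_s\big(\sigma_tD_t[F(x)]\big)=\sigma_t\sum_{j,l}\partial_{jl}F\;D_tx_j\,D_sx_l+\sum_j\partial_jF\,\big(D_s\sigma_t\,D_tx_j+\sigma_tD_sD_tx_j\big).
\]
For $s<t$ we have $D_t\sigma_s=0$, so that
\[
D_tx_j=\sigma_tI_{\{t\in I_j\}}+\int_{I_j}D_t\sigma_u\,dW_u,\qquad D_sD_tx_j=D_s\sigma_t\,I_{\{t\in I_j\}}+\int_{I_j}D_sD_t\sigma_u\,dW_u .
\]
By {\bf A1} and BDG, both are $O_*(\gamma_j(t))$, where $\gamma_j(t):=I_{\{t\in I_j\}}+\sqrt h$. Since $\int_0^1\gamma_j\le2\sqrt h$ and $\int_0^1\gamma_j^2\le4h$, we have
\[
\int_0^1\!\int_{\underline t}^t\gamma_j(t)\,ds\,dt\le2h^{3/2},\qquad \int_0^1\!\int_{\underline t}^t\gamma_j(t)\gamma_l(s)\,ds\,dt\le4h^2 .
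\]
The inequalities of Minkowski and H\"older now give $\Xi=O_*(ha)$.\qed

\vp\n{\bf Proof of Proposition \ref{PropPath}.}
We take $n$ large and use repeatedly that $h=\eta^4\ep^2/\kappa$.

\emph{Step 1: the weights.} Let $\varphi:[0,\infty[\,\to[1/(4K),4K]$ be smooth, constant near $0$ and near $\infty$, and equal to the identity on $[1/(2K),2K]$. We replace $\hat\sigma_i$ by $\varphi(\hat\sigma_i)$ in the definition of $w_i$. This changes nothing on $\Omega_n$, and it makes $w_i$ a smooth function of $x$ that vanishes for $|\Delta_iX|>12K\ep$.

The derivatives of $w_i$ vanish unless $|\Delta_iX|/(\varphi(\hat\sigma_i)\ep)\in[1,3]$. They involve only the indices $j,l$ in the block of $i$, whose length we call $k$. By Lemma \ref{LemPilot}(i),
\[
\sqrt h\,|\partial_jw_i|\le\frac C\eta\Big(\delta_{ij}+\frac1k\Big),\qquad h\,|\partial_{jl}w_i|\le\frac C{\eta^2}\Big(\delta_{ij}\delta_{il}+\frac{\delta_{ij}+\delta_{il}+\delta_{jl}}k+\frac1{k^2}\Big).
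\]
Hence $w_i$ has size $\eta^{-2}$. Let $o_i:=I_{\{i\notin L\}}$. For $i\notin L$ the function $\Delta_iX=x_i+m_i$ has size $\ep$, and for $i\in L$ we have $|\Delta_iX|\le12K\ep$ on the support of $w_i-o_i$. In both cases
\[
F_i:=(w_i-o_i)\big((\Delta_iX)^2-hT_S\big)\quad\text{has size }\ep^2\eta^{-2}.
\]

\emph{Step 2: large Brownian increments.} Let $A:=\{i:\eta\ep/(10K)<|m_i|\le4K\ep\}$, so that $|A|\le CN/\eta$, and let
\[
E_i:=\Big\{|x_i|>(1+\eta/2)\sigma_i\ep,\ \int_{I_i}\sigma_t^2dt\le(1+\eta/4)\sigma_i^2h\Big\}.
\]
On $\Omega_n\setminus E_i$ we have $|x_i|\le(1+\eta/2)\sigma_i\ep$. There $|\Delta_iX|<(1+\eta)\hat\sigma_i\ep$ if $i\notin A\cup L$, and $|\Delta_iX|>(1+2\eta)\hat\sigma_i\ep$ if $i\in L$. So, for $i\notin A$, the function $F_i$ and its derivatives vanish at $x$ on $\Omega_n\setminus E_i$.

By the exponential inequality for continuous martingales, the probability of $E_i$ given the past up to $t_{i-1}$ is at most
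\[
2\exp\Big(-\frac{\kappa\ell\,(1+\eta/2)^2}{2(1+\eta/4)}\Big)\le q_n:=2h^{\kappa/2}e^{-\ell^{3/4}/2}.
\]
If $U=O_*(a)$ vanishes on $\Omega_n\setminus E_i$, then H\"older's inequality with $p=\sqrt\ell$ gives
\begin{equation}\label{Rare}
E|U|\le ae^{Cp}(2q_n)^{1-1/p}\le a\,q_n\,e^{C\sqrt\ell}.
\end{equation}
If $U$ vanishes on $\Omega_n\setminus(E_i\cap E_j)$, with $i\ne j$, the same bound holds with $q_n^2$ in place of $q_n$. The factor $e^{-\ell^{3/4}/2}$ in $q_n$ absorbs $e^{C\sqrt\ell}$ and every power of $\ell$.

\emph{Step 3: decomposition.} Let $\Gamma:=n/(\sum_iw_i+2)$. Subtracting the two ratios gives $\hIV_\kappa-T_S=\Gamma G$, where
\[
G:=\sum_i\Big[w_i(\Delta_iX)^2-I_{\{i\notin S\}}x_i^2-\big(w_i-I_{\{i\notin S\}}\big)hT_S\Big]=G_1+G_2,
\]
\[
G_1:=\sum_{i\in A}F_i+\sum_{i\notin L}(2x_im_i+m_i^2)+\sum_i\big(o_i-I_{\{i\notin S\}}\big)(x_i^2-hT_S),\qquad G_2:=\sum_{i\notin A}F_i .
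\]
The function $G_1$ has size $\ep^2\eta^{-3}N+hd$. By (\ref{Rare}) and $\kappa\ge2$,
\begin{equation}\label{G2}
E|G_2|\le Ch^{\kappa/2},\qquad E[G_2^2]\le\ep^4\eta^{-4}e^{C\sqrt\ell}(nq_n+n^2q_n^2)\le Ch^{1+\kappa/2}.
\end{equation}
On $\Omega_n$ we have $\sum(1-w_i)\le|A\cup L|+\sum I_{E_i}$. Here $|A\cup L|\le\sqrt n$ by (\ref{Adm}), because $\eta\ep/\sqrt h\to\infty$, and $P(\sum I_{E_i}\ge j)\le(nq_n)^j/j!$. So $|\Gamma-1|\le C\sqrt h$ outside a negligible event. On that event we replace $\Gamma$ by $1$. Up to a negligible term,
\begin{equation}\label{Split}
\cReg(\hIV_\kappa)=2E[(T_S-IV)\Gamma G]+E[\Gamma^2G^2].
\end{equation}

\emph{Step 4: the cross term.} We have $T_S-\sum x_i^2=O_*(h(1+|S|))$. Hence $(T_S-IV)\Gamma=M+U$, with $U=O_*(h(1+|S|))$. We bound $E[MG_1]$ by Lemma \ref{LemIBP}, and $E[UG_1]$ by the Cauchy--Schwarz inequality. For $i\notin A$ we bound $E[MF_i]$ by Lemma \ref{LemIBP} and (\ref{Rare}), and $E[UF_i]$ by (\ref{Rare}). Since $h\ep^2\eta^{-3}\le\eta\ep^4$, we obtain
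\[
\big|E[(T_S-IV)\Gamma G]\big|\le C(1+|S|)\big(\eta\ep^4N+h^2d+h^{1+\kappa/2}\big).
\]

\emph{Step 5: the square.} For $i\in A$,
\[
F_i+2x_im_i+m_i^2=w_im_i^2+2w_ix_im_i-(1-w_i)(x_i^2-hT_S),
\]
while $m_i^2\le\eta\ep|m_i|$ for $i\notin A\cup L$. Therefore
\begin{equation}\label{G1}
\Big\|G_1-\sum_{i\notin L}w_im_i^2\Big\|_2\le C\big(\sqrt h\,\ep N+\eta\ep^2N+h|A|+hd\big)\le C(\eta\ep^2N+hd).
\end{equation}
On the event $\Omega_n\cap\{|x_i|\le\delta\ep/(2K)\}$ we have
\[
I_{\{|m_i|\le(1-\delta)\sigma_i\ep\}}\le w_i\le I_{\{|m_i|\le(1+\delta)\sigma_i\ep\}} .
\]
By Chebyshev's inequality the complement of this event has probability at most $C\eta^4$. Also, $\sum_{i\notin L}m_i^2\le4K\ep^2N$. Together with (\ref{G2}) and (\ref{G1}), this gives
\[
B((1-\delta)\ep)-R\le G\le B((1+\delta)\ep)+R,
\]
for a variable $R\ge0$ with $E[R^2]\le C(\eta^2\ep^4N^2+h^2d^2+h^{1+\kappa/2})$. Hence
\[
\|B((1-\delta)\ep)\|_2-\|R\|_2\le\|G\|_2\le\|B((1+\delta)\ep)\|_2+\|R\|_2 .
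\]
The two bounds on the regret follow from (\ref{Split}), Step 4 and Young's inequality. The bound on $E|\hIV_\kappa-T_S|$ follows from (\ref{G2}) and (\ref{G1}).\qed

\vp\n{\bf Proof of Theorem \ref{ThFA}.}
\emph{Expansion of the regret.} By scaling we take $c=1$. We first check (\ref{Adm}), for any $Y\in[-1,1[$. Under {\bf A2}, the sum $\sum_s|\Delta J_s|^r$ has bounded moments of all orders whenever $\max(Y,0)<r\le1$. Further,
\[
\sum_i|m_i|\le\sum_s|\Delta J_s|,\qquad \#\{i:|m_i|>\sqrt h\}\le n^{r/2}\sum_s|\Delta J_s|^r,
\]
and we may choose $r<1$. For $Y<0$ the intensity $\lambda=\nu(\R)$ is bounded, so $|S|$ has bounded moments, and for $Y\ge0$ we have $S=\emptyset$. Thus (\ref{Adm}) fails only on a negligible event, and we can integrate Proposition \ref{PropPath} over $J$.

Now let $-1\le Y<0$. Every interval of length $2u$ has $\nu$-measure at most $Cu^{-Y}$, so $\nu^{*j}([-u,u])\le C\lambda^{j-1}u^{-Y}$. On $\{0<|x|\le u\}$, the law of $m_i$ therefore differs from $h\nu$ by at most $Ch^2u^{-Y}$ in total variation.

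Here $d=\#\{i:0<|m_i|\le4K\ep\}$, so $E[d]\le C\ep^{-Y}$. The $m_i$ are independent, and thus
\[
E[d^2]\le E\big[|S|\,d\big]\le(1+E|S|)\,E[d]\le C\ep^{-Y}.
\]
Since $N\le4Kd$ and $\kappa\ge2-Y$, we get $E[\mathcal E]=o(\ep^{4-Y})$.

The $m_i$ are also independent of $\sigma$. Expanding the square gives
\[
E\big[B((1\pm\delta)\ep)^2\big]=E\sum_ih\int_{|x|\le(1\pm\delta)\sigma_i\ep}x^4\nu(dx)+O(h\ep^{4-Y})+O(\ep^{4-2Y}).
\]
On $[0,2K]$ the function $u\mapsto\int_{|x|\le u\ep}x^4\nu(dx)$ is Lipschitz with constant $C\ep^{4-Y}$. So the first term differs from the integral in (\ref{RegFA}) by at most $C(\delta+h^\alpha)\ep^{4-Y}$, with $C$ independent of $\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves (\ref{RegFA}). By {\bf A2} and the normalization, the integral in (\ref{RegFA}) is at most $2\Lambda\ep^{4-Y}/(4-Y)$. For $\kappa=2-Y$ this is the upper bound.

\emph{Lower bound.} The argument is valid for $-1\le Y\le0$. Let $\kappa=2-Y$, $v=\ep/\sqrt h$ and $\delta\in\,]0,1/2[$. Let $X=\sigma(W+J^0)$, where $J^0$ is compound Poisson with L\'evy measure
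\[
\nu_n(dx)=(1-\delta)\Lambda|x|^{-1-Y}I_{\{\delta\ep\le|x|\le(1-\delta)\ep\}}\,dx .
\]
For large $n$ these models belong to $\mathcal P_Y$ for all $\sigma>0$. We apply Lemma \ref{LemInfo} with $\Theta_i=\Delta_iJ^0/\sqrt h$. Let $q:=h\nu_n(\R)\asymp h\ep^{-Y}=n^{-\kappa/2+o(1)}$, and let $\pi$ be the law of one jump divided by $\sqrt h$.

The coordinates are i.i.d., so $\mathcal H=nE[(\xi_1\Theta_1-g(\xi_1))^2]$ for some function $g$. Keeping only the cases of no jump and of one jump in $I_1$,
\[
\mathcal H\ge ne^{-q}\iint\Big[\phi(y)g(y)^2+q\,\phi(y-u)\big(yu-g(y)\big)^2\Big]dy\,\pi(du).
\]
For $|y|\le(1-\delta/2)v$ we have $\phi(y)\ge\omega_nq\ge\omega_nq\,\phi(y-u)$, with $\omega_n\to\infty$. We also have $\omega g^2+(z-g)^2\ge\frac\omega{1+\omega}z^2$. Since $\delta v\le|u|\le(1-\delta)v$ under $\pi$,
\[
\mathcal H\ge(1-o(1))\,nq\int u^2\!\int_{|y|\le(1-\delta/2)v}y^2\phi(y-u)\,dy\,\pi(du)=\frac{1-o(1)}{h^2}\int x^4\nu_n(dx).
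\]
By symmetry, $h^2E|\Theta|^2=h\int x^2\nu_n(dx)=o(\ep^{4-Y})$. For $0\le s\le n$ we have
\[
\frac2{n-s+2}\le\frac2{n+2}+\frac{2s(s+1)}{(n+2)^2},
\]
so (\ref{Oracle}) gives $\sigma^{-4}MSE(T_S)\le\frac2{n+2}+O(h^2\ep^{-Y})$. By Lemma \ref{LemInfo},
\[
\mathcal R_n(Y)\ge(1-o(1))\int x^4\nu_n(dx)=(1-\delta-o(1))\big[(1-\delta)^{4-Y}-\delta^{4-Y}\big]\frac{2\Lambda\,\ep^{4-Y}}{4-Y}.
\]
We conclude by letting $\delta\to0$.\qed

\vp\n{\bf Proof of the statement in Remark \ref{RemUnique}.}
Let $X=W$. The ratio $\hIV_\kappa/T_\emptyset$ is scale invariant, hence independent of $T_\emptyset$, and $E[T_\emptyset(T_\emptyset-1)]=0$. Therefore
\[
\Reg(\hIV_\kappa)=E[(\hIV_\kappa-T_\emptyset)^2],\qquad T_\emptyset-\hIV_\kappa=\Gamma\sum_i(1-w_i)(x_i^2-hT_\emptyset),
\]
with $\Gamma\ge n/(n+2)$. The event $\Omega_n\cap\{T_\emptyset\le2\}$ has negligible complement, and on it all the terms of the sum are nonnegative. With probability $n^{1-\kappa/2+o(1)}$, some $|x_i|$ exceeds $(1+3\eta)\ep$. The corresponding term is then at least $\ep^2/2$.\qed

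\vp\n{\bf Proof of Theorem \ref{ThFixed}.}
Since $\int|f'|\le(\int f'^2/f)^{1/2}$, the density $f$ is bounded and continuous. The models belong to $\mathcal P_{-1}$ for suitable $\Lambda$ and $K$, so (\ref{RegFA}) gives the regret of $\hIV_3$. The last bound of Proposition \ref{PropPath} gives $E|\hIV_3-T_S|=O(\ep^3)$, which implies (\ref{Bias}).

For the lower bound, let $\theta=\sigma^2$ and $V(\theta):=\frac25\lambda f(0)(3\theta h\ell)^{5/2}$. All the estimates below are uniform in $\theta$. The density of $\Delta_1X/(\sigma\sqrt h)$ is $p=p_0+p_1$, where
\[
p_0=e^{-\lambda h}\phi,\qquad p_1=(1-e^{-\lambda h})\,\pi*\phi,
\]
and $\pi$ is the density of $m_1/(\sigma\sqrt h)$ given $m_1\ne0$. By the heat equation, the Fisher information $\mathcal I(\theta)$ of one increment satisfies
\[
4\theta^2\mathcal I(\theta)=\int\frac{(p'')^2}p=\int\frac{(p_0'')^2}{p_0}+\int\frac{(p_1'')^2}{p_1}-\int\frac{p_0p_1}{p_0+p_1}\Big(\frac{p_0''}{p_0}-\frac{p_1''}{p_1}\Big)^2 .
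\]
The first integral on the right is $2e^{-\lambda h}$.

For the second, recall that the location information $i(\cdot)$ is convex and does not increase under convolution. Thus $i(\pi)\le\theta h\,i(f)$. By the Cauchy--Schwarz inequality,
\[
(\pi'*\phi')^2\le(\pi*\phi)\cdot\Big(\frac{\pi'^2}{\pi}*\frac{\phi'^2}{\phi}\Big),
\]
so the second integral is at most $\lambda h\,i(\pi)=O(h^2)$.

We restrict the third integral to $|y|\le(1-\delta)\sqrt{3\ell}$. There $p_1\sim\lambda f(0)\sigma h^{3/2}$ uniformly, $p_1''=O(h^{3/2})$, $p_1=o(p_0)$ and $p_0''/p_0=y^2-1$. Hence the third integral is at least $((1-\delta)^5-o(1))V(\theta)/(h\theta^2)$. It follows that, for every $\delta\in\,]0,1[$ and large $n$,
\[
\frac1{n\mathcal I(\theta)}\ge\Psi(\theta):=2\theta^2h(1+\lambda h)+(1-\delta)V(\theta).
\]

Since $|S|$ is binomial with mean $\lambda+O(h)$, we have
\[
E[T_S]=(1-2h)\theta+O(h^2),\qquad MSE(T_S)=2\theta^2h+(2\lambda-4)\theta^2h^2+O(h^3).
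\]
By (\ref{Bias}), $E[T_n]=(1-2h)\theta+\beta(\theta)$ with $h\beta=o(V)$. We may assume that $MSE(T_n)$ is bounded in $\theta$, so that $\beta$ is absolutely continuous. For almost all $\theta$, the Cram\'er--Rao inequality gives
\begin{align*}
MSE(T_n)&\ge(2h\theta-\beta)^2+(1-2h+\beta')^2\Psi\\
&\ge4h^2\theta^2-4h\theta\beta+(1-4h)\Psi+2(1-2h)\beta'\Psi .
\end{align*}
Hence $\Reg(T_n)\ge(1-\delta-o(1))V+2(1-2h)\beta'\Psi$. We integrate this against a fixed $C^1$ density $\varrho$ supported inside the range of $\theta$. Since $\int\beta'\Psi\varrho=-\int\beta\,(\Psi\varrho)'=o(\int V\varrho)$, the result follows.\qed

\vp
In the last two proofs we use Lemma \ref{LemInfo} with a mixture of two hypotheses. Let $\Theta=\Theta^0+\iota\Theta^1$, where $\Theta^0$ is deterministic, $\langle\Theta^0,\Theta^1\rangle=0$, and $\iota$ is an independent Bernoulli variable with mean $t$. Let $\zeta$ be the total variation distance between the laws of $\xi$ given $\iota=0$ and given $\iota=1$. If $p_0$ and $p_1$ are their densities, then
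\[
E[\Var(\iota|\xi)]=\int\frac{t(1-t)p_0p_1}{(1-t)p_0+tp_1}\ge t(1-t)(1-\zeta).
\]
The term $\langle\xi,\Theta^0\rangle$ is a function of $\xi$. So, for every $\beta>0$, the triangle inequality gives
\begin{equation}\label{Two}
\sqrt{\mathcal H}\ \ge\ \beta\sqrt{t(1-t)(1-\zeta)}-\big\|\langle Z+\Theta^1,\Theta^1\rangle-\beta\big\|_2 .
\end{equation}
The bounds on $\zeta$ below are familiar from the detection of sparse Gaussian mixtures (see \cite{DonJin04}).

\vp\n{\bf Proof of Theorem \ref{ThIA}.}
\emph{Upper bound.} We take $c=1$ and integrate Proposition \ref{PropPath} with $S=\emptyset$. Since $B((1+\delta)\ep)\le4K\ep^2N$ and $h^{1+\kappa/2}\le\ep^4$, it suffices to show that
\[
E[N^2]\le C\ep^{-2Y},\qquad E\big[|L|^2\big]\le C\ell^2\ep^{-2Y}.
\]
Both $N$ and $|L|$ are sums of independent, bounded, nonnegative variables, so it is enough to bound their means.

Write $m_i=m_i'+m_i''$, where $m_i'$ collects the jumps of absolute size at most $\ep$. Then $E|m_i'|\le Ch\ep^{1-Y}$ and $P(m_i''\ne0)\le Ch\ell\ep^{-Y}$. This gives $E|L|\le C\ell\ep^{-Y}$. Apart from its atom at $0$, the variable $m_i''$ has a density bounded by $\Lambda h\ep^{-1-Y}$, and it is independent of $m_i'$. So $P(m_i''\ne0,\,|m_i|\le4K\ep)\le Ch\ep^{-Y}$, which gives $E[N]\le C\ep^{-Y}$.

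\emph{Lower bound.} The case $Y=0$ is covered by the proof of Theorem \ref{ThFA}. For $Y>0$, fix $0<\gamma<1-Y$ and let $\ep_0=\sqrt{\gamma h\ell}$. Let $J^0$ be compound Poisson with L\'evy density $\frac\Lambda2|x|^{-1-Y}$ on $\{\ep_0/2\le|x|\le\ep_0\}$. Both $\sigma W$ and $\sigma(W+J^0)$ belong to $\mathcal P_Y$ for large $n$. We use (\ref{Two}) with $t=1/2$, $\Theta^0=0$ and $\Theta^1_i=\Delta_iJ^0/\sqrt h$.

Let $q\asymp h\ep_0^{-Y}$ be the mean number of jumps in one interval, and let $\pi$ be the law of one jump divided by $\sqrt h$. The law of $\Theta^1_i$ is within total variation distance $q^2$ of $(1-q)\delta_0+q\pi$. The $\chi^2$ divergence of $(1-q)\phi+q\,\pi*\phi$ from $\phi$ is
\[
q^2\iint(e^{uu'}-1)\,\pi(du)\,\pi(du')\le q^2n^\gamma .
\]
Since $nq^2n^\gamma\le Cn^{Y-1+\gamma}\to0$, we have $\zeta\to0$.

Take $\beta:=E|\Theta^1|^2\asymp nq\ell$. The last term of (\ref{Two}) is $O(\ell\sqrt{nq})=o(\beta)$, because $nq\to\infty$. Thus $\mathcal H\ge(1/4-o(1))\beta^2$. Lemma \ref{LemInfo} and (\ref{Oracle}) give
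\[
\mathcal R_n(Y)\ge(1/4-o(1))\,h^2\beta^2\asymp(h\ell)^{2-Y},
\]
as claimed.\qed

\vp\n{\bf Proof of Theorem \ref{ThCond}.}
For the jump paths considered, $|S|$, $d$ and $N$ are bounded. In Proposition \ref{PropPath} with $\kappa=2$ we thus have $\mathcal E=o(\ep^4)$, uniformly in the positions of the jumps. Letting $n\to\infty$ and then $\delta\to0$, and using the continuity of $\sigma$, we obtain the last assertion. By scaling, the same argument gives $r_T(a)=b(a)^2$ for $T=\hIV_2$.

Now let $T$ be arbitrary. By (\ref{Oracle}), $\sigma^{-4}cMSE(T_S)=\frac2{n+2}+O(h^2)$. Lemma \ref{LemInfo} with a deterministic $\Theta$, for which $|\Theta|^2=O(\ell)$, then shows that $r_T(a)\ge0$.

To prove (\ref{Trade}), choose $k$ disjoint groups of $n'=\lfloor n/k\rfloor$ indices. If $|a_j|>1$, we put $u_j:=a_j\sqrt{2\ell}$ in a fixed coordinate of $\Theta^0$ within the $j$-th group. If $|a_j|<1$, we put $u_j$ in a uniformly chosen coordinate of $\Theta^1$ within the $j$-th group, independently for different $j$. All the other coordinates are zero.

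In a group with $|a_j|<1$, the likelihood ratio of $\iota=1$ against $\iota=0$ is $\mathcal L_j=\frac1{n'}\sum_ie^{u_jZ_i-u_j^2/2}$. The inequality of von Bahr and Esseen \cite{BahEss65} states that $E|\sum U_i|^p\le2\sum E|U_i|^p$ for independent centered $U_i$ and $1\le p\le2$. For $1<p<\min(2,a_j^{-2})$ it gives
\[
E|\mathcal L_j-1|^p\le Cn^{1-p}e^{p(p-1)u_j^2/2}=Cn^{-(p-1)(1-pa_j^2)}\to0 .
\]
Hence $\zeta\to0$.

Take $\beta:=|\Theta^1|^2=2\ell\,b(a)$, which we may assume positive. The last term of (\ref{Two}) is $O(\sqrt\ell)$, so Lemma \ref{LemInfo} gives
\[
(1-t)\,r_T(a^+)+t\,r_T(a)\ge t(1-t)\,b(a)^2,\qquad 0<t<1 .
\]
Dividing by $t(1-t)$ and minimizing the left side over $t$ gives (\ref{Trade}).\qed

\end{document}
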